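\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,enumitem}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\bphi}{\bm{\phi}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bx}{\bm{x}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
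\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\SubOpt}{SubOpt}

\title{An Elementary Analysis of Robust Offline Reinforcement Learning\\
with Linearly Structured Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $d$-rectangular linear Robust Regularized Markov Decision Process ($d$-RRMDP) models dynamics shift through an adversary who pays a divergence penalty for changing the latent factors of the transition kernel. Tang, Liu and Xu designed the offline algorithm R2PVI for this model and bounded its suboptimality under the TV, KL and $\chi^2$ divergences. Their proof covers a class of matrices and applies a self-normalized martingale inequality, separately for each divergence. We give one short proof for all three. It rests on the fact that the pessimism penalty is linear in the features, so every regression target is determined by $d+1$ numbers. We round these numbers and apply Hoeffding's inequality, the only result we quote. The proof needs no matrix covering, martingale bound, norm bound on the regression weights, or robust Bellman equation. It gives the original theorem with its original constants. It also shows that the theorem holds, for the same algorithm and assumptions, with a penalty and a bound smaller by a factor of $\sqrt d$.
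\end{abstract}

\section{Introduction}
A policy learned from logged data may be deployed under dynamics other than those that produced the data. Distributionally robust Markov decision processes (DRMDPs) guard against this by letting an adversary choose the transition kernel from an uncertainty set \citep{iyengar,nilim}. Robust regularized MDPs (RRMDPs) instead charge the adversary for departing from the nominal kernel \citep{yang,zhang}. For large state spaces, \citet{tang} introduced the $d$-rectangular linear RRMDP ($d$-RRMDP), in which the charge is levied on $d$ latent factors, together with the algorithm Robust Regularized Pessimistic Value Iteration (R2PVI). Their main theorem \citep[Theorem 5.1]{tang} bounds the suboptimality of R2PVI by an instance-dependent measure of coverage, for the Total Variation (TV), Kullback--Leibler (KL) and $\chi^2$ divergences.

The proof of that theorem is long, for three reasons.
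\emph{Uniform concentration:} The estimated value function is placed in a class indexed by a vector and a $d\times d$ matrix. The class is covered, and a self-normalized martingale inequality is applied on the cover.
\emph{Separate cases:} Each divergence has its own weight bound and error decomposition. Each also ends in an implicit inequality for the penalty scale $\beta$, since the size of the cover depends on $\beta$.
\emph{Preparatory theory:} The argument relies on a robust Bellman equation, on the existence of worst-case kernels, and on Lagrangian duality.
We therefore ask:
\begin{center}
\emph{Does the guarantee of R2PVI follow from one scalar concentration bound,\\
common to all three divergences?}
\end{center}
We show that it does. The paper makes the following contributions.
\begin{itemize}[leftmargin=*]
\item We absorb the penalty into the weight vector. The data-dependent matrix then disappears from the value class, and a grid on a box in $\RR^{d+1}$ suffices. The weights stay in this box by the same induction that proves their accuracy.
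\item We bound the regression error one coordinate at a time. Given the state-action pairs at one step, each coordinate is a weighted sum of independent bounded variables, so Hoeffding's inequality applies. The divergence enters the final bound only through a Lipschitz constant $L$.
\item We pass from estimation error to suboptimality directly from the definition of the robust value, and we verify each dual formula in a few lines.
\item We obtain the theorem for every $\beta\ge 4L\sqrt{d\log(4K)+\log(H/\delta)}$, where $K$ is the sample size, $H$ the horizon and $\delta$ the failure probability. The values of $\beta$ in \citet{tang} are at least $2\sqrt d$ times this threshold, so their theorem is a special case.
\end{itemize}

\noindent\textbf{Notations.}
We write $[n]=\{1,\dots,n\}$, $\one_i$ for the $i$-th unit vector of $\RR^d$, and $\|\bx\|_{\bm A}=(\bx^\top\bm A\bx)^{1/2}$. The probability measures on $\cS$ form the set $\Delta(\cS)$, and $\mu g$ is the integral of $g$ against a possibly signed measure $\mu$. We let $[v]_\alpha=\min\{v,\alpha\}$ and $[v]_{[0,\alpha]}=\max\{0,[v]_\alpha\}$. The infimum and supremum of a function $V$ are $V_{\min}$ and $V_{\max}$. If $\mu$ has density $q$ with respect to $\mu^0$, then $D_{\KL}(\mu\|\mu^0)=\mu^0(q\log q)$ and $D_{\chi^2}(\mu\|\mu^0)=\mu^0((q-1)^2)$; otherwise both are $+\infty$. The divergence $D_{\TV}(\mu\|\mu^0)=\sup_A|\mu(A)-\mu^0(A)|$ is defined for all pairs, as it is in the TV dual formula of \citet{tang}.

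\section{Related Work}
\textbf{RRMDPs.}
Divergence penalties on the transition kernel were studied under $(s,a)$-rectangularity by \citet{yang}, \citet{zhang} and \citet{panaganti}, and with online interaction in the tabular case by \citet{he}. The closest work is \citet{tang}. The model, the algorithm and the form of the bound below are theirs, and we know of no other proof of their theorem. We also keep their idea of playing the adversary against the estimated value function and using pessimism to bound its divergence. Their lower bound is a separate result, which we do not revisit.

\medskip\noindent\textbf{Linear DRMDPs.}
For $d$-rectangular uncertainty sets \citep{ma,blanchet}, the same coordinatewise penalty is used by \citet{liuA,liuB} and \citet{wang}. It is displayed in linear form in, for example, \citet{liuC}. The covering bound of \citet[Lemma D.3]{liuA}, on which \citet{tang} rely, nevertheless ranges over matrices and has order $d^2$. For TV uncertainty sets, a penalty scale of order $\sqrt d H$ was reached by \citet{liuB} under full coverage and a large sample, and by \citet{wang} with a subsampling step. Our analysis of R2PVI needs neither device.

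\medskip\noindent\textbf{Pessimism in linear MDPs.}
The general plan, in which a uniform error bound is followed by a pessimism argument, is due to \citet{jinB}. Their error bound combines the matrix covering of \citet{jinA} with the self-normalized inequality of \citet{abbasi}. \citet{zanette} designed an algorithm whose pessimism perturbs the weight vector, and showed that keeping the $Q$-functions linear in this way gives tighter bounds. Our point is that R2PVI already has this property. Treating a least-squares estimate with a fixed design as a weighted sum of independent variables is standard in linear bandits \citep[Chapter 20]{lattimore}.

\section{Problem Formulation}
This section recalls the setting of \citet{tang}.

\paragraph{Markov decision process (MDP).}
The nominal MDP has state space $\cS$, action space $\cA$, horizon $H$, kernels $P^0=\{P^0_h\}_{h=1}^H$ and known rewards $r_h:\cS\times\cA\to[0,1]$. We write $\EE^{\pi,P}$ for expectation along a trajectory of policy $\pi$ under kernels $P$.

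\begin{assumption}[Linear MDP with simplex features, \citealp{jinA}]\label{ass:linear}
There is a known map $\bphi:\cS\times\cA\to\RR^d$ with $\phi_i\ge0$ and $\sum_i\phi_i=1$ such that $r_h=\la\bphi,\bm\theta_h\ra$ and $P_h^0(\cdot|s,a)=\sum_i\phi_i(s,a)\mu^0_{h,i}$, where $\bm\theta_h\in\RR^d$ and $\mu^0_{h,i}\in\Delta(\cS)$.
\end{assumption}
The spaces $\cS$ and $\cA$ may be infinite. We follow the usual convention, needed to define the algorithm, that maxima over actions of linear functions of $\bphi$ are attained measurably.

\paragraph{The $d$-rectangular linear RRMDP.}
Fix $\lambda>0$ and $D\in\{D_{\TV},D_{\KL},D_{\chi^2}\}$. An array $\mu=(\mu_{h,i})\in\Delta(\cS)^{H\times d}$ defines kernels and regularized rewards
\[
P^\mu_h(\cdot|s,a)=\sum_{i=1}^d\phi_i(s,a)\mu_{h,i},\qquad
r_h^\mu(s,a)=r_h(s,a)+\lambda\sum_{i=1}^d\phi_i(s,a)D(\mu_{h,i}\|\mu^0_{h,i}),
\]
with $0\cdot\infty=0$. The robust regularized values are
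\begin{equation}\label{eq:value}
V_h^{\pi,\lambda}(s)=\inf_\mu\EE^{\pi,P^\mu}\bigg[\sum_{t=h}^Hr_t^\mu(s_t,a_t)\,\Big|\,s_h=s\bigg],
\qquad V_h^{\star,\lambda}(s)=\sup_\pi V_h^{\pi,\lambda}(s).
\end{equation}
They vanish at $h=H+1$, and the choice $\mu=\mu^0$ shows that they lie in $[0,H]$. An optimal robust policy $\pi^\star$ is one with $V_1^{\pi^\star,\lambda}=V_1^{\star,\lambda}$.

\paragraph{Offline dataset and learning goal.}
The data are $K\ge1$ i.i.d.\ trajectories $\{(s_h^\tau,a_h^\tau,s_{h+1}^\tau)\}_{h=1}^H$, $\tau\in[K]$, of a behavior policy in the nominal MDP. A learned policy $\hat\pi$ is judged by $\SubOpt(\hat\pi,s,\lambda)=V_1^{\star,\lambda}(s)-V_1^{\hat\pi,\lambda}(s)$.

\section{Robust Regularized Pessimistic Value Iteration (R2PVI)}
We now describe the algorithm of \citet{tang}, with ridge parameter $1$ as in their theorem. For $V:\cS\to[0,H]$, the quantity to be estimated is
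\begin{equation}\label{eq:w}
w_{h,i}(V)=\inf_{\mu\in\Delta(\cS)}\big\{\mu V+\lambda D(\mu\|\mu^0_{h,i})\big\}\in[0,V_{\max}].
\end{equation}
Let $\bphi_h^\tau=\bphi(s_h^\tau,a_h^\tau)$, and define
\[
\bLambda_h=\mathbf I+\sum_{\tau=1}^K\bphi_h^\tau(\bphi_h^\tau)^\top,\qquad
\sigma_{h,i}=\|\one_i\|_{\bLambda_h^{-1}},\qquad
\hat\mu_{h,i}\,g=\sum_{\tau=1}^K\big(\one_i^\top\bLambda_h^{-1}\bphi_h^\tau\big)\,g(s_{h+1}^\tau).
\]
Thus $\hat\mu_{h,i}g$ is the $i$-th coefficient in the ridge regression of $g(s^\tau_{h+1})$ on $\bphi_h^\tau$. Since $\|\bphi\|_2\le1$, we have $\mathbf I\preceq\bLambda_h\preceq(K+1)\mathbf I$, and hence
\begin{equation}\label{eq:sigma}
(K+1)^{-1/2}\le\sigma_{h,i}\le1.
\end{equation}

\begin{algorithm}[ht]
\caption{R2PVI \citep{tang}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Dataset, regularizer $\lambda$, penalty scale $\beta$
\STATE $\hat V_{H+1}\leftarrow0$
\FOR{$h=H,\dots,1$}
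\STATE $\hat w_{h,i}\leftarrow\hat w_{h,i}(\hat V_{h+1})$ for $i\in[d]$, using \eqref{eq:estTV}, \eqref{eq:estKL} or \eqref{eq:estchi}
\STATE $\Gamma_h(\cdot,\cdot)\leftarrow\beta\sum_{i=1}^d\|\phi_i(\cdot,\cdot)\one_i\|_{\bLambda_h^{-1}}$
\STATE $\hat Q_h\leftarrow[r_h+\la\bphi,\hat{\bm w}_h\ra-\Gamma_h]_{[0,H-h+1]}$
\STATE Let $\hat\pi_h$ be greedy for $\hat Q_h$, and $\hat V_h(\cdot)\leftarrow\max_a\hat Q_h(\cdot,a)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{remark}
Because the features are nonnegative, $\Gamma_h=\beta\sum_i\phi_i\sigma_{h,i}$. Therefore
\begin{equation}\label{eq:linear}
\hat Q_h=\big[r_h+\la\bphi,\bu_h\ra\big]_{[0,H-h+1]},\qquad u_{h,i}=\hat w_{h,i}-\beta\sigma_{h,i}.
\end{equation}
So $\hat V_h$ depends on the data only through the vector $\bu_h\in\RR^d$. Our proof is built on this identity.
\end{remark}

Each estimator substitutes $\hat\mu_{h,i}$ for $\mu^0_{h,i}$ in a dual formula for \eqref{eq:w}. The three formulas are known. Appendix~\ref{app:dual} gives direct proofs.

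\subsection{R2PVI with the TV-Divergence}
\begin{proposition}[\citealp{tang}]\label{prop:TV}
For $D=D_{\TV}$, $w_{h,i}(V)=\mu^0_{h,i}[V]_{V_{\min}+\lambda}$.
\end{proposition}
The corresponding estimator is
\begin{equation}\label{eq:estTV}
\hat w_{h,i}(V)=\hat\mu_{h,i}[V]_{V_{\min}+\lambda}.
\end{equation}

\subsection{R2PVI with the KL-Divergence}
\begin{proposition}[Gibbs variational formula; see also \citealp{zhang}]\label{prop:KL}
For $D=D_{\KL}$, $w_{h,i}(V)=-\lambda\log\mu^0_{h,i}e^{-V/\lambda}$.
\end{proposition}
The regression estimate may be negative, so it is floored before the logarithm is taken:
\begin{equation}\label{eq:estKL}
\hat w_{h,i}(V)=-\lambda\log\max\big\{\hat\mu_{h,i}e^{-V/\lambda},\,e^{-H/\lambda}\big\}.
\end{equation}

\subsection{R2PVI with the \texorpdfstring{$\chi^2$}{Chi-Square}-Divergence}
\begin{proposition}[\citealp{maccheroni,tang}]\label{prop:chi}
For $D=D_{\chi^2}$,
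\[
w_{h,i}(V)=\sup_{\alpha\in[V_{\min},V_{\max}]}\Big\{\mu^0_{h,i}[V]_\alpha-\frac1{4\lambda}\Var_{\mu^0_{h,i}}[V]_\alpha\Big\}.
\]
\end{proposition}
With the clipped moments $m_1(\alpha)=\big[\hat\mu_{h,i}[V]_\alpha\big]_{[0,H]}$ and $m_2(\alpha)=\big[\hat\mu_{h,i}([V]_\alpha^2)\big]_{[0,H^2]}$, the estimator is
\begin{equation}\label{eq:estchi}
\hat w_{h,i}(V)=\sup_{\alpha\in[V_{\min},V_{\max}]}\Big\{m_1(\alpha)+\frac{m_1(\alpha)^2-m_2(\alpha)}{4\lambda}\Big\}.
\end{equation}

\section{Suboptimality Analysis}
We state the instance-dependent bound, deduce the theorem of \citet{tang} from it, and then specialize it under partial coverage. The proofs are in Appendices~\ref{app:upper} and~\ref{app:tech}.

\subsection{Instance-Dependent Upper Bound}
The robustly admissible set $\cU^\lambda(P^0)$ of \citet{tang} consists of the kernels $P$ such that every $P_h(\cdot|s,a)$ has the form $\sum_i\phi_i(s,a)\mu_{h,i}$ with
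\[
\lambda D(\mu_{h,i}\|\mu^0_{h,i})\le\sup_{s'}V_{h+1}^{\star,\lambda}(s')\qquad\text{for all }i\in[d].
\]
It contains $P^0$. To each divergence we attach a constant:
\begin{equation}\label{eq:L}
L=H\quad(\TV),\qquad L=\lambda e^{H/\lambda}\quad(\KL),\qquad L=H\Big(1+\frac{3H}{4\lambda}\Big)\quad(\chi^2).
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:linear} hold, let $\delta\in(0,1)$, and put $\kappa=d\log(4K)+\log(H/\delta)$. Run Algorithm~\ref{alg} with any fixed $\beta\ge4L\sqrt\kappa$. With probability at least $1-\delta$, all policies $\pi$ and all $s\in\cS$ satisfy
\begin{equation}\label{eq:main}
V_1^{\pi,\lambda}(s)-V_1^{\hat\pi,\lambda}(s)\le2\beta\sup_{P\in\cU^\lambda(P^0)}\sum_{h=1}^H\EE^{\pi,P}\bigg[\sum_{i=1}^d\|\phi_i(s_h,a_h)\one_i\|_{\bLambda_h^{-1}}\,\Big|\,s_1=s\bigg].
\end{equation}
\end{theorem}

\begin{corollary}[Theorem 5.1 of \citealp{tang}]\label{cor:original}
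Let Assumption~\ref{ass:linear} hold, let $\delta\in(0,1)$, and run Algorithm~\ref{alg} with
\begin{itemize}[leftmargin=*]
\item \textup{(TV)} $\beta=16Hd\sqrt{\xi_{\TV}}$, where $\xi_{\TV}=2\log(1024Hd^{1/2}K^2/\delta)$;
\item \textup{(KL)} $\beta=16d\lambda e^{H/\lambda}\sqrt{H/\lambda+\xi_{\KL}}$, where $\xi_{\KL}=\log(1024d\lambda^2K^3H/\delta)$;
\item \textup{($\chi^2$)} $\beta=8dH(1+\frac{3H}{4\lambda})\sqrt{\xi_{\chi^2}}$, where $\xi_{\chi^2}=\log\big(192K^5H^6d^3(1+\frac H{2\lambda})^3/\delta\big)$.
\end{itemize}
With probability at least $1-\delta$, for all $s\in\cS$, the gap $\SubOpt(\hat\pi,s,\lambda)$ is at most the right side of \eqref{eq:main} with $\pi=\pi^\star$.
\end{corollary}

\begin{remark}
Theorem~\ref{thm:main} places no restriction on $K$, $\lambda$ or the coverage of the data. Its threshold for $\beta$ saves a factor $\sqrt d$ in every case, and in the KL case it also removes the term $H/\lambda$ under the square root. The independence of the trajectories, which is part of the setting of \citet{tang}, is what allows Hoeffding's inequality to replace a martingale bound.
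\end{remark}

\subsection{Instance-Independent Upper Bound}
The next condition was adapted by \citet{tang} from \citet{blanchet}.

\begin{assumption}[Robust regularized partial coverage]\label{ass:cover}
There is $c^\dagger>0$ such that
$\bLambda_h\succeq\mathbf I+c^\dagger K\,\EE^{\pi^\star,P}[\phi_i(s_h,a_h)^2\mid s_1=s]\,\one_i\one_i^\top$
for all $h$, $i$, $s$ and $P\in\cU^\lambda(P^0)$.
\end{assumption}

\begin{corollary}\label{cor:cover}
Take $\beta=4L\sqrt\kappa$ in Theorem~\ref{thm:main}. On the event of that theorem, if Assumption~\ref{ass:cover} holds, then $\SubOpt(\hat\pi,s,\lambda)\le8LdH\sqrt{\kappa/(c^\dagger K)}$ for all $s\in\cS$.
\end{corollary}

Table~\ref{tab} sets these rates beside the earlier ones.

\begin{table}[ht]
\centering
\caption{Suboptimality of R2PVI under Assumption~\ref{ass:cover}, in units of $(c^\dagger K)^{-1/2}$ and up to logarithmic factors.}\label{tab}
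\medskip
\begin{tabular}{lcc}
\toprule
Divergence & \citet{tang} & Corollary~\ref{cor:cover}\\
\midrule
TV & $d^2H^2$ & $d^{3/2}H^2$\\
KL & $d^2H\lambda e^{H/\lambda}\sqrt{1+H/\lambda}$ & $d^{3/2}H\lambda e^{H/\lambda}$\\
$\chi^2$ & $d^2H^2(1+H/\lambda)$ & $d^{3/2}H^2(1+H/\lambda)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}
The penalty of R2PVI is a shift of its weight vector. Once this is used, the guarantee for all three divergences reduces to Hoeffding's inequality on a grid in $d+1$ dimensions, and the bound improves by a factor $\sqrt d$. We have not determined whether the factor $\sqrt d$ that remains in $\beta$ is necessary for this algorithm.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Abbasi-Yadkori, Y., P\'al, D., and Szepesv\'ari, C. Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

\bibitem[Blanchet et~al.(2023)]{blanchet}
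Blanchet, J., Lu, M., Zhang, T., and Zhong, H. Double pessimism is provably efficient for distributionally robust offline reinforcement learning: Generic algorithm and robust partial coverage. In \emph{NeurIPS}, 2023. arXiv:2305.09659.

\bibitem[He et~al.(2025)]{he}
He, Y., Liu, Z., Wang, W., and Xu, P. Sample complexity of distributionally robust off-dynamics reinforcement learning with online interaction. arXiv:2511.05396, 2025.

\bibitem[Hoeffding(1963)]{hoeffding}
Hoeffding, W. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58(301):13--30, 1963.

\bibitem[Iyengar(2005)]{iyengar}
Iyengar, G.~N. Robust dynamic programming. \emph{Mathematics of Operations Research}, 30(2):257--280, 2005.

\bibitem[Jin et~al.(2020)]{jinA}
Jin, C., Yang, Z., Wang, Z., and Jordan, M.~I. Provably efficient reinforcement learning with linear function approximation. In \emph{COLT}, 2020.

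\bibitem[Jin et~al.(2021)]{jinB}
Jin, Y., Yang, Z., and Wang, Z. Is pessimism provably efficient for offline RL? In \emph{ICML}, 2021. arXiv:2012.15085.

\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore}
Lattimore, T. and Szepesv\'ari, C. \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem[Liu and Xu(2024a)]{liuA}
Liu, Z. and Xu, P. Distributionally robust off-dynamics reinforcement learning: Provable efficiency with linear function approximation. In \emph{AISTATS}, 2024a. arXiv:2402.15399.

\bibitem[Liu and Xu(2024b)]{liuB}
Liu, Z. and Xu, P. Minimax optimal and computationally efficient algorithms for distributionally robust offline reinforcement learning. In \emph{NeurIPS}, 2024b. arXiv:2403.09621.

\bibitem[Liu et~al.(2024)]{liuC}
Liu, Z., Wang, W., and Xu, P. Upper and lower bounds for distributionally robust off-dynamics reinforcement learning. arXiv:2409.20521, 2024.

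\bibitem[Ma et~al.(2022)]{ma}
Ma, X., Liang, Z., Xia, L., Zhang, J., Blanchet, J., Liu, M., Zhao, Q., and Zhou, Z. Distributionally robust offline reinforcement learning with linear function approximation. arXiv:2209.06620, 2022.

\bibitem[Maccheroni et~al.(2009)]{maccheroni}
Maccheroni, F., Marinacci, M., Rustichini, A., and Taboga, M. Portfolio selection with monotone mean-variance preferences. \emph{Mathematical Finance}, 19(3):487--521, 2009.

\bibitem[Nilim and El~Ghaoui(2005)]{nilim}
Nilim, A. and El~Ghaoui, L. Robust control of Markov decision processes with uncertain transition matrices. \emph{Operations Research}, 53(5):780--798, 2005.

\bibitem[Panaganti et~al.(2024)]{panaganti}
Panaganti, K., Wierman, A., and Mazumdar, E. Model-free robust $\phi$-divergence reinforcement learning using both offline and online data. In \emph{ICML}, 2024.

\bibitem[Tang et~al.(2025)]{tang}
Tang, C., Liu, Z., and Xu, P. Robust offline reinforcement learning with linearly structured $f$-divergence regularization. In \emph{ICML}, 2025. arXiv:2411.18612.

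\bibitem[Wang et~al.(2024)]{wang}
Wang, H., Shi, L., and Chi, Y. Sample complexity of offline distributionally robust linear Markov decision processes. In \emph{Reinforcement Learning Conference}, 2024. arXiv:2403.12946.

\bibitem[Yang et~al.(2023)]{yang}
Yang, W., Wang, H., Kozuno, T., Jordan, S.~M., and Zhang, Z. Robust Markov decision processes without model estimation. arXiv:2302.01248, 2023.

\bibitem[Zanette et~al.(2021)]{zanette}
Zanette, A., Wainwright, M.~J., and Brunskill, E. Provable benefits of actor-critic methods for offline reinforcement learning. In \emph{NeurIPS}, 2021. arXiv:2108.08812.

\bibitem[Zhang et~al.(2024)]{zhang}
Zhang, R., Hu, Y., and Li, N. Soft robust MDPs and risk-sensitive MDPs: Equivalence, policy gradient, and sample complexity. In \emph{ICLR}, 2024.

\end{thebibliography}

\appendix

\section{Proof of the Dual Formulations}\label{app:dual}
In this appendix $\mu^0$ stands for $\mu^0_{h,i}$.

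\subsection{Proof of Proposition~\ref{prop:TV}}
The function $W=[V]_{V_{\min}+\lambda}$ is at most $V$ and takes values in an interval of length $\lambda$. Hence $\mu V\ge\mu W\ge\mu^0W-\lambda D_{\TV}(\mu\|\mu^0)$ for every $\mu$. Conversely, let $\eta>0$ and $A=\{V>V_{\min}+\lambda\}$. Form $\mu$ from $\mu^0$ by moving the mass of $A$ to a state where $V\le V_{\min}+\eta$. Then $D_{\TV}(\mu\|\mu^0)\le\mu^0(A)$, so $\mu V+\lambda D_{\TV}(\mu\|\mu^0)\le\mu^0W+\eta$. \qed

\subsection{Proof of Proposition~\ref{prop:KL}}
Let $Z=\mu^0e^{-V/\lambda}$, and let $\nu$ have density $e^{-V/\lambda}/Z$ with respect to $\mu^0$. Then $\mu V+\lambda D_{\KL}(\mu\|\mu^0)=\lambda D_{\KL}(\mu\|\nu)-\lambda\log Z$, which is smallest at $\mu=\nu$. \qed

\subsection{Proof of Proposition~\ref{prop:chi}}
Let $\mu$ have density $q$, and let $W=[V]_\alpha$ for some real $\alpha$. Using $\mu V\ge\mu W$ and completing the square,
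\[
\mu V+\lambda\mu^0\big((q-1)^2\big)\ \ge\ \mu^0W-\frac{\Var_{\mu^0}W}{4\lambda}+\lambda\,\mu^0\bigg(\Big(q-1+\frac{W-\mu^0W}{2\lambda}\Big)^2\bigg).
\]
So $w_{h,i}(V)$ is at least the stated supremum. For the converse, note that $\mu^0(\alpha-[V]_\alpha)$ is continuous in $\alpha$, zero at $V_{\min}$ and unbounded. Choose $\alpha>V_{\min}$ at which it equals $2\lambda$. Then $q=(\alpha-W)/(2\lambda)$ is a probability density. It makes the last square vanish, and it is zero wherever $V\ne W$, so the inequality is an equality. If $\alpha>V_{\max}$, replacing $\alpha$ by $V_{\max}$ leaves $W$ unchanged. \qed

\section{Proof of the Suboptimality Bounds}\label{app:upper}

\subsection{Proof of Theorem~\ref{thm:main}}
We use three lemmas, proved in Appendix~\ref{app:tech}. The first is deterministic and reduces the theorem to the accuracy of the weights.

\begin{lemma}\label{lem:subopt}
Inequality \eqref{eq:main} holds for all $\pi$ and $s$ provided that, for all $h\in[H]$,
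\begin{equation}\label{eq:accurate}
|\hat w_{h,i}-w_{h,i}(\hat V_{h+1})|\le\beta\sigma_{h,i}\qquad\text{for all }i\in[d].
\end{equation}
\end{lemma}

The second reduces accuracy to linear regression errors. Define a set $\Psi$ of maps from $[0,H]$ to $[0,1]$ by
\[
\Psi=\{v\mapsto v/H,\ v\mapsto v^2/H^2\}\quad(\TV\text{ and }\chi^2),\qquad
\Psi=\{v\mapsto e^{-v/\lambda}\}\quad(\KL).
\]

\begin{lemma}\label{lem:lip}
For all $h$, $i$ and $V:\cS\to[0,H]$,
\[
|\hat w_{h,i}(V)-w_{h,i}(V)|\le L\sup_{\psi\in\Psi,\ \alpha\in[0,H]}\big|(\hat\mu_{h,i}-\mu^0_{h,i})\,\psi([V]_\alpha)\big|.
\]
\end{lemma}

The third is the only probabilistic step. Set $r_{H+1}=0$. For $z=(\bu,\alpha)$ in the box $\cB=[-2\sqrt K,H]^d\times[0,H]$, define the nonrandom function
\[
f_{h,z}(s)=\Big[\max_a\big\{r_h(s,a)+\la\bphi(s,a),\bu\ra\big\}\Big]_{[0,\alpha]}.
\]

\begin{lemma}\label{lem:conc}
Suppose each $\psi\in\Psi$ is $(2\sqrt K/H)$-Lipschitz. With probability at least $1-\delta$,
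\[
\big|(\hat\mu_{h,i}-\mu^0_{h,i})\,\psi(f_{h+1,z})\big|\le4\sqrt\kappa\,\sigma_{h,i}
\qquad\text{for all }h\in[H],\ i\in[d],\ \psi\in\Psi,\ z\in\cB.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\beta>\sqrt K$, then \eqref{eq:sigma} gives $2\Gamma_h\ge1$ everywhere. The right side of \eqref{eq:main} is then at least $H$, and the claim is trivial. So assume $\beta\le\sqrt K$, which implies $L\le\sqrt K$.

The maps $v/H$ and $v^2/H^2$ are $(2/H)$-Lipschitz. In the KL case, $e^{-v/\lambda}$ is $(1/\lambda)$-Lipschitz, and $\sqrt K\ge\lambda e^{H/\lambda}\ge H^2/(2\lambda)$ gives $1/\lambda\le2\sqrt K/H$. Thus Lemma~\ref{lem:conc} applies, and we work on its event.

We prove \eqref{eq:accurate} together with $\bu_h\in[-2\sqrt K,H]^d$ by backward induction, starting from $\bu_{H+1}=\bm 0$. Suppose $\bu_{h+1}\in[-2\sqrt K,H]^d$. By \eqref{eq:linear}, for every $\alpha\in[0,H]$,
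\[
[\hat V_{h+1}]_\alpha=f_{h+1,z}\qquad\text{with}\quad z=\big(\bu_{h+1},\min\{\alpha,H-h\}\big)\in\cB.
\]
Lemmas~\ref{lem:lip} and~\ref{lem:conc} bound the left side of \eqref{eq:accurate} by $4L\sqrt\kappa\,\sigma_{h,i}\le\beta\sigma_{h,i}$, so \eqref{eq:accurate} holds at step $h$. With \eqref{eq:w} and \eqref{eq:sigma}, it yields
\[
-2\sqrt K\le w_{h,i}(\hat V_{h+1})-2\beta\sigma_{h,i}\le u_{h,i}\le w_{h,i}(\hat V_{h+1})\le H.
\]
This completes the induction, and Lemma~\ref{lem:subopt} gives the theorem.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:original}}
Each listed $\beta$ is at least $8Ld\sqrt\zeta$, where $\zeta$ is $\xi_{\TV}$, $H/\lambda+\xi_{\KL}$ or $\xi_{\chi^2}$ respectively. In each case $\zeta\ge\log(4KH/\delta)\ge\kappa/d$. This is immediate for TV and $\chi^2$. For KL it follows from $\zeta=\log(1024d\lambda^2e^{H/\lambda}K^3H/\delta)$ and $\lambda^2e^{H/\lambda}\ge H^2/2$. Hence $\beta\ge2\sqrt d\cdot4L\sqrt\kappa$, and we apply Theorem~\ref{thm:main} with $\pi=\pi^\star$. \qed

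\subsection{Proof of Corollary~\ref{cor:cover}}
We argue as in \citet{blanchet} and \citet{tang}. Fix $h,i,s,P$ and let $p=\EE^{\pi^\star,P}[\phi_i(s_h,a_h)^2\mid s_1=s]$. Inverting the inequality in Assumption~\ref{ass:cover} gives $\sigma_{h,i}^2\le(1+c^\dagger Kp)^{-1}$. Thus $\EE^{\pi^\star,P}[\phi_i(s_h,a_h)\sigma_{h,i}\mid s_1=s]\le\sqrt p\,\sigma_{h,i}\le(c^\dagger K)^{-1/2}$. Now sum the $dH$ terms in \eqref{eq:main}. \qed

\section{Proof of Technical Lemmas}\label{app:tech}

\subsection{Proof of Lemma~\ref{lem:subopt}}
Let $T_h=r_h+\sum_i\phi_i\,w_{h,i}(\hat V_{h+1})$. By \eqref{eq:accurate}, the function $r_h+\la\bphi,\bu_h\ra$ lies between $T_h-2\Gamma_h$ and $T_h$. By \eqref{eq:w} we have $0\le T_h\le H-h+1$, so the clipping in \eqref{eq:linear} preserves both bounds:
\begin{equation}\label{eq:sandwich}
T_h-2\Gamma_h\le\hat Q_h\le T_h.
\end{equation}
For any array $\mu$, the definitions give, as functions of $(s,a)$,
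\begin{equation}\label{eq:onestep}
r_h^\mu+P_h^\mu\hat V_{h+1}=r_h+\sum_{i=1}^d\phi_i\big\{\mu_{h,i}\hat V_{h+1}+\lambda D(\mu_{h,i}\|\mu^0_{h,i})\big\}\ge T_h.
\end{equation}

\emph{The learned policy.}
At a greedy action $a$, these inequalities give $\hat V_h(s)\le(r_h^\mu+P_h^\mu\hat V_{h+1})(s,a)$. Iterating up to step $H$ and taking the infimum over $\mu$ in \eqref{eq:value}, we get
\begin{equation}\label{eq:pess}
\hat V_h\le V_h^{\hat\pi,\lambda}\le V_h^{\star,\lambda}\qquad\text{for all }h\in[H+1].
\end{equation}

\emph{The comparator.}
Fix $\eta>0$. For each $(h,i)$ choose $\nu_{h,i}\in\Delta(\cS)$ with
\[
\nu_{h,i}\hat V_{h+1}+\lambda D(\nu_{h,i}\|\mu^0_{h,i})\le\min\big\{w_{h,i}(\hat V_{h+1})+\eta,\ \mu^0_{h,i}\hat V_{h+1}\big\}.
\]
The better of $\mu^0_{h,i}$ and an $\eta$-minimizer in \eqref{eq:w} will do. The second term of the minimum, together with $0\le\hat V_{h+1}\le V_{h+1}^{\star,\lambda}$, shows that $P^\nu\in\cU^\lambda(P^0)$. The first term, the identity in \eqref{eq:onestep} and \eqref{eq:sandwich} give, for all $(s,a)$,
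\[
(r_h^\nu+P_h^\nu\hat V_{h+1})(s,a)\le T_h(s,a)+\eta\le\hat V_h(s)+2\Gamma_h(s,a)+\eta.
\]
Take expectations along a trajectory of $\pi$ under $P^\nu$ started at $s$, and sum over $h$. The terms in $\hat V$ telescope, so
\[
V_1^{\pi,\lambda}(s)\le\sum_{h=1}^H\EE^{\pi,P^\nu}[r_h^\nu(s_h,a_h)]\le\hat V_1(s)+2\sum_{h=1}^H\EE^{\pi,P^\nu}[\Gamma_h(s_h,a_h)]+H\eta.
\]
Bound $\hat V_1$ by $V_1^{\hat\pi,\lambda}$ using \eqref{eq:pess}, pass to the supremum over $\cU^\lambda(P^0)$, and let $\eta\to0$. \qed

\begin{remark}
The proof does not use how the numbers $\hat w_{h,i}$ were obtained. With the exact weights $w_{h,i}(\hat V_{h+1})$ and $\beta=0$, it shows that the greedy policy is optimal. In particular, $\pi^\star$ exists.
\end{remark}

\subsection{Proof of Lemma~\ref{lem:lip}}
Let $\epsilon$ denote the supremum in the lemma. We compare each estimator with its dual formula.

\emph{TV.} Take $\psi(v)=v/H$ and $\alpha=\min\{V_{\min}+\lambda,H\}$. The error is at most $H\epsilon$.

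\emph{KL.} The map $y\mapsto-\lambda\log\max\{y,e^{-H/\lambda}\}$ is $\lambda e^{H/\lambda}$-Lipschitz. It sends $\hat\mu_{h,i}e^{-V/\lambda}$ to $\hat w_{h,i}(V)$. It sends $\mu^0_{h,i}e^{-V/\lambda}$, which is at least $e^{-H/\lambda}$, to $w_{h,i}(V)$. Taking $\alpha=H$ shows that the two arguments differ by at most $\epsilon$.

\emph{$\chi^2$.} The first two moments of $[V]_\alpha$ under $\mu^0_{h,i}$ lie in $[0,H]$ and $[0,H^2]$, so clipping does not increase the errors. Hence $m_1(\alpha)$ and $m_2(\alpha)$ are within $H\epsilon$ and $H^2\epsilon$ of these moments. On $[0,H]$ the map $m\mapsto m+m^2/(4\lambda)$ is $(1+\frac H{2\lambda})$-Lipschitz. For every $\alpha$, the objectives in \eqref{eq:estchi} and Proposition~\ref{prop:chi} therefore differ by at most $(1+\frac H{2\lambda})H\epsilon+\frac{H^2}{4\lambda}\epsilon=L\epsilon$, and so do their suprema. \qed

\subsection{Proof of Lemma~\ref{lem:conc}}
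\emph{One function.}
Fix $(h,i)$. Write $\sigma=\sigma_{h,i}$, $\bx=\bLambda_h^{-1}\one_i$, $c_\tau=\la\bx,\bphi_h^\tau\ra$ and $P_\tau=P_h^0(\cdot|s_h^\tau,a_h^\tau)$. The equation $\bLambda_h\bx=\one_i$ reads
\begin{equation}\label{eq:normal}
\one_i=\bx+\sum_{\tau=1}^Kc_\tau\bphi_h^\tau.
\end{equation}
Its inner product with $\bx$ gives $\sigma^2=\|\bx\|_2^2+\sum_\tau c_\tau^2$. For $g:\cS\to[0,1]$, its inner product with $\bm b=(\mu^0_{h,j}g)_{j\in[d]}\in[0,1]^d$ gives $\mu^0_{h,i}g=\la\bx,\bm b\ra+\sum_\tau c_\tau P_\tau g$. Since $|\la\bx,\bm b\ra|\le\sqrt d\,\sigma$, we obtain
\begin{equation}\label{eq:split}
|(\hat\mu_{h,i}-\mu^0_{h,i})g|\le\sqrt d\,\sigma+|N(g)|,\qquad
N(g)=\sum_{\tau=1}^Kc_\tau\big(g(s_{h+1}^\tau)-P_\tau g\big).
\end{equation}
Condition on the pairs $(s_h^\tau,a_h^\tau)$, $\tau\in[K]$, at this one step. Then $\sigma$ and the $c_\tau$ are constants. Because the trajectories are independent, the states $s_{h+1}^\tau$ are conditionally independent with laws $P_\tau$. The $\tau$-th term of $N(g)$ ranges over an interval of length $|c_\tau|$. For nonrandom $g$, Lemma~\ref{lem:hoeffding} therefore gives, conditionally and hence unconditionally,
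\begin{equation}\label{eq:tail}
\PP\big(|N(g)|>\sqrt{2\kappa}\,\sigma\big)\le2e^{-4\kappa}.
\end{equation}

\emph{Rounding.}
Cut each side of $\cB$ into $6K^2$ equal parts. Apply \eqref{eq:tail} to $\psi(f_{h+1,z'})$ for all $h$, $i$, $\psi$ and all cell centers $z'$. Since $4d\le4^d$ and $d+1\le2d$, the total failure probability is at most
\[
4dH(6K^2)^{d+1}e^{-4\kappa}\le H(144K^4)^d\,(256K^4)^{-d}(\delta/H)^4\le\delta.
\]
Suppose no failure occurs, and let $z\in\cB$. The sides of $\cB$ have length at most $3H\sqrt K$, so some center $z'$ satisfies $\|z-z'\|_\infty\le H/(4K)$. As $\bphi$ lies in the simplex, $\|f_{h+1,z}-f_{h+1,z'}\|_\infty\le\|z-z'\|_\infty$. Hence $g=\psi(f_{h+1,z})$ and $g'=\psi(f_{h+1,z'})$ satisfy $\|g-g'\|_\infty\le1/(2\sqrt K)$. By Cauchy--Schwarz, $\sum_\tau|c_\tau|\le\sqrt K\sigma$, so
\[
|N(g)-N(g')|\le2\|g-g'\|_\infty\sum_{\tau=1}^K|c_\tau|\le\sigma.
\]
By \eqref{eq:split}, the error for $g$ is at most $(\sqrt d+1+\sqrt{2\kappa})\sigma$. This is at most $4\sqrt\kappa\,\sigma$, because $\kappa\ge d\ge1$. \qed

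\section{Auxiliary Lemma}
\begin{lemma}[Theorem 2 of \citealp{hoeffding}]\label{lem:hoeffding}
Let $X_1,\dots,X_K$ be independent, with $X_\tau$ taking values in an interval of length $\ell_\tau$. If $\sigma>0$ and $\sum_\tau\ell_\tau^2\le\sigma^2$, then for every $t>0$,
\[
\PP\bigg(\Big|\sum_{\tau=1}^K(X_\tau-\EE X_\tau)\Big|>t\sigma\bigg)\le2e^{-2t^2}.
\]
\end{lemma}

\end{document}
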